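# The Price of the Power: Optimal Coresets for $k$-Clustering as $p$ Grows

Claude

*Autonomous unpublished manuscript*

## Abstract

Coresets for $k$-clustering with $p$-th powers of distances come in two kinds. Sensitivity sampling, which underlies the one-shot coresets of Bachem, Lucic and Lattanzi, gives a size proportional to $2^{\mathcal O(p)}k^2$. Later constructions are linear in $k$, but pay $2^{\mathcal O(p\log p)}$. Can one have the best of both, and what does the power really cost? We show that one cannot, and we determine the cost. In $n$-point metric spaces, for $p\ge2$, small $\varepsilon$, large $n$ and $k\le(p/100\varepsilon)^p$, the optimal size is
$$\Theta\Big(\frac{k\log n}{\varepsilon^2}\big((k^{1/p}+2)^{p/2}-\sqrt k\big)^2\Big)$$
with absolute constants. For larger $k$, the price per center levels off at about $(2p/\varepsilon)^p$ in metric spaces and $(p/\varepsilon)^p$ in Euclidean spaces. With an extra logarithmic factor, the metric bounds hold for all smaller powers simultaneously.

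## 1 Introduction

The power $p$ in a clustering objective controls how much distant points matter. The choices $p=1$ and $p=2$ give $k$-Median and $k$-Means, and larger powers approach $k$-Center. Most work on coresets fixes $p$ and absorbs it into the constants. Bachem, Lucic and Lattanzi [2] made it a variable. Their *one-shot* coresets serve every $p\in[1,p_{max}]$, so whoever chooses $p_{max}$ needs to know what it costs.

For a single power, their bound in metric spaces is $\mathcal O(8^pk^2\varepsilon^{-2}\log n)$, and they attribute the exponential factor to the difficulty of the problem. Subsequent work reduced $k^2$ to $k$, but with a factor $2^{\mathcal O(p\log p)}$ [5]. The best lower bound we know that is explicit in $p$ is $\Omega(2^{p/20}k)$ [9]. Is the true dependence on $p$ exponential, and does it multiply $k$?

It turns out that $k$ and $p$ cannot be separated. The dependence is $3^p$ when $k$ is small and super-exponential when $k$ is large. In particular, neither the $k^2$ of [2] nor the $2^{\mathcal O(p\log p)}$ of [5] is an artifact of the analysis.

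**Our contributions.** We

1. determine the optimal coreset size in metric spaces jointly in $k,p,\varepsilon$ and $n$, up to an absolute constant for $k\le(p/100\varepsilon)^p$ and up to $p^{\mathcal O(1)}e^{\mathcal O(\varepsilon p)}$ beyond,

2. prove that every bound with an exponent of $k$ below two must contain a factor $p^{\Omega(p)}$, in both metric and Euclidean spaces, and

3. construct, in polynomial time, metric one-shot coresets whose size exceeds our bound for the single power $p_{max}$ only by logarithmic terms.

## 2 Background and Related Work

**The clustering objective.** Let $\mathcal X$ be a set of $n>k$ points with a metric $\mathrm d$. A *query* $Q$ is a nonempty set of at most $k$ centers. As in [2], $Q\subseteq\mathcal X$ in the metric problem and $Q\subset\mathbb R^d$ in the Euclidean problem. For a set $\mathcal C$ with weights $w$, let
$$\phi^p_{\mathcal C}(Q)=\sum_{x\in\mathcal C}w(x)\,\mathrm d(x,Q)^p .$$
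Points of $\mathcal X$ have weight one, and $\mathrm{OPT}=\min_Q\phi^p_{\mathcal X}(Q)$. All constants in this paper, including those in $\mathcal O$, $\Omega$ and $\Theta$, are independent of $p$.

**Sensitivity.** The total sensitivity of $\mathcal X$ is $\sum_x\sup_Q\mathrm d(x,Q)^p/\phi^p_{\mathcal X}(Q)$. Langberg and Schulman [11] introduced it, and bounds of the form $2^{\mathcal O(p)}k$ appear in [2, 11, 14]. Importance sampling gives metric coresets whose size is $\mathcal O(k\varepsilon^{-2}\log n)$ times the total sensitivity [2].

**Coresets for a constant power.** Chen [3] sampled uniformly from rings around an approximate solution. Cohen-Addad, Saulpic and Schwiegelshohn [5] obtained metric coresets of size $2^{\mathcal O(p\log p)}k\varepsilon^{-\max\{2,p\}}\log n$, up to factors polylogarithmic in $1/\varepsilon$. They use the fact that, for a cluster far from the query, only its total weight matters. We use both ideas.

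Cohen-Addad, Larsen, Saulpic and Schwiegelshohn [4] proved a lower bound of order $k\varepsilon^{-2}\log n$ by anti-concentration. Huang, Li and Wu [8] proved a Euclidean lower bound of order $k\varepsilon^{-p-2}$ for large $k$. Hu, Huang, Li and Xu [7] recently gave tight bounds for Euclidean and doubling metrics. Our hard instances combine anti-concentration with a device from [7, 8], which is to serve a few clusters from far away while the others remain cheap.

These works hold $p$ fixed, and we do not claim as new the exponents of $k$ and $\varepsilon$ that our bounds give for constant $p$. Our subject is the dependence on $p$. To see it, one has to avoid the relaxed triangle inequality, which loses a factor $2^{p-1}$ each time it is used.

## 3 Optimal Coresets in Metric and Euclidean Spaces

In this section $p\ge2$ is a single power.

**Definition 1** (Coreset). *A weighted subset $\mathcal C\subseteq\mathcal X$ is an $\varepsilon$-coreset for the power $p$ if $|\phi^p_{\mathcal X}(Q)-\phi^p_{\mathcal C}(Q)|\le\varepsilon\phi^p_{\mathcal X}(Q)$ for every query $Q$.*

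Our bounds are expressed through
$$S=(k^{1/p}+2)^p,\qquad G_p=\min\Big\{\frac{(\sqrt S-\sqrt k)^2}{\varepsilon^2},\ p^2\Big(\frac{2p}{\varepsilon}\Big)^pe^{\varepsilon p/2}\Big\}.$$

### 3.1 Construction

We first explain where $S$ comes from. For a set of centers $B$, let $\mathcal X_b$ be the cluster of $b\in B$. For a query $Q$, define $r_b$ and $v_b$ by
$$r_b^p=\frac{\phi^p_{\mathcal X_b}(\{b\})}{|\mathcal X_b|},\qquad v_b^p=\frac{\phi^p_{\mathcal X_b}(Q)}{|\mathcal X_b|}.$$
We have $\mathrm d(b,Q)\le\mathrm d(b,y)+\mathrm d(y,Q)$ for all $y\in\mathcal X_b$. Minkowski's inequality gives $\mathrm d(b,Q)\le r_b+v_b$, and hence
$$\mathrm d(x,Q)\le\mathrm d(x,b)+r_b+v_b\qquad\text{for }x\in\mathcal X_b.\tag{1}$$

**Lemma 1.** *The total sensitivity is at most $S$. For all $k$ and $p$, there is a metric space in which it is at least $S/2$.*

*Proof.* Let $B$ be optimal. By (1),
$$\frac{\mathrm d(x,Q)}{\phi^p_{\mathcal X}(Q)^{1/p}}\le\frac{\mathrm d(x,b)}{\mathrm{OPT}^{1/p}}+\frac{r_b}{\mathrm{OPT}^{1/p}}+\frac1{|\mathcal X_b|^{1/p}}.$$
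As vectors indexed by $x$, the three terms have $\ell_p$-norms $1$, $1$ and at most $k^{1/p}$. Minkowski's inequality gives the upper bound. The example is in Section 3.3. $\square$

This is the decomposition of [2, 11], summed without loss. To get from $S$ to $(\sqrt S-\sqrt k)^2$, we split $\mathcal X$ into cells and preserve the weight of each cell exactly. The variance is then governed by the oscillation of $\mathrm d(\cdot,Q)^{p/2}$ within a cell, which we measure by
$$\psi(u,\rho)=\big((u+2\rho)^{p/2}-u^{p/2}\big)^2,\qquad\Psi(R)=\psi(R,1).$$
The function $\psi$ is nondecreasing in both arguments and homogeneous of degree $p$. Note that $\Psi(k^{1/p})=(\sqrt S-\sqrt k)^2$.

**Lemma 2.** *For nonnegative vectors $u$ and $\rho$, $\ \sum_x\psi(u_x,\rho_x)\le\psi(\|u\|_p,\|\rho\|_p)$.*

*Proof.* We have $\sqrt{\psi(u_x,\rho_x)}=p\int_0^1\rho_x(u_x+2t\rho_x)^{p/2-1}\,dt$. By the inequalities of Hölder and Minkowski, the integrand has $\ell_2$-norm at most $\|\rho\|_p(\|u\|_p+2t\|\rho\|_p)^{p/2-1}$. Integrating this bound and squaring proves the claim. $\square$

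---

**Algorithm 1** RING SAMPLING

**Require:** $\mathcal X$, $p$, centers $B$ with $\phi^p_{\mathcal X}(B)\le2\,\mathrm{OPT}$, $\gamma\in(0,1]$, $\Lambda>0$

1. Set $\Phi\leftarrow\phi^p_{\mathcal X}(B)/2$, $R_\gamma\leftarrow2p/\ln(1+\gamma)$, and $u_b\leftarrow(\Phi/|\mathcal X_b|)^{1/p}$ for $b\in B$.
2. For $x\in\mathcal X_b$, let $\rho_x$ be the least of the numbers $2^{j/p}r_b$, $j=0,1,\dots$, that is at least $\mathrm d(x,b)$.
3. Split each $\mathcal X_b$ into cells $A$ on which $\rho_x$ has a common value $\rho_A$.
4. For each cell $A\subseteq\mathcal X_b$, set $s_A\leftarrow\psi(\min\{u_b,R_\gamma\rho_A\},\rho_A)/\Phi$.
5. From each cell draw $m_A=1+\lfloor\Lambda|A|s_A\rfloor$ independent uniform points, each with weight $|A|/m_A$.
6. **return** the weighted set $\mathcal C$ of all drawn points.

---

Given a query and a cell $A$, let $\mathrm{lo}_A$ and $\mathrm{hi}_A$ be the least and greatest values of $\mathrm d(\cdot,Q)^p$ on $A$. Put $\omega_A=(\sqrt{\mathrm{hi}_A}-\sqrt{\mathrm{lo}_A})^2$, and call $A$ *flat* if $\mathrm{hi}_A\le(1+\gamma)\mathrm{lo}_A$.

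**Lemma 3.** *For every query $Q$, each cell of Algorithm 1 that is not flat satisfies $\omega_A\le s_A\phi^p_{\mathcal X}(Q)$. There are at most $|B|(\log_2n+2)$ cells, and*
$$\sum_A|A|s_A\le6\,\Psi\big(\min\{|B|^{1/p},R_\gamma\}\big).$$

*Proof.* Let $A\subseteq\mathcal X_b$, and write $\rho=\rho_A$, $L=\mathrm{lo}_A^{1/p}$ and $H=\mathrm{hi}_A^{1/p}$. The diameter of $A$ is at most $2\rho$, so $H\le L+2\rho$ and $\omega_A\le\psi(L,\rho)$. By (1), we also have $H\le v_b+2\rho$. The first inequality when $L\le v_b$, and the second when $L>v_b$, give $\omega_A\le\psi(v_b,\rho)$.

Let $\lambda^p=\phi^p_{\mathcal X}(Q)/\Phi\ge1$. Then $v_b\le\lambda u_b$, so
$$\omega_A\le\psi(\lambda u_b,\lambda\rho)=\lambda^p\psi(u_b,\rho).$$
If $L\ge R_\gamma\rho$, then $H^p\le L^pe^{2p/R_\gamma}=(1+\gamma)L^p$ and $A$ is flat. A cell that is not flat therefore also has $\omega_A\le\psi(R_\gamma\rho,\rho)$. The two bounds give $\omega_A\le\lambda^p\Phi s_A$, which is the first claim.

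The number of cells follows from $\mathrm d(x,b)^p\le nr_b^p$. Since $\rho_x^p\le r_b^p+2\,\mathrm d(x,b)^p$, we have $\sum_x\rho_x^p\le6\Phi$. This gives $\sum_A|A|s_A\le6\Psi(R_\gamma)$. Finally, $\sum_b|\mathcal X_b|u_b^p=|B|\Phi$, so Lemma 2 bounds the same sum by $\psi(|B|^{1/p},6^{1/p})\le6\Psi(|B|^{1/p})$. $\square$

### 3.2 Upper bound for metric spaces

**Theorem 1.** *Let $p\ge2$ and $\varepsilon,\delta\in(0,1)$, and let $B$ be an optimal solution. For suitable $\gamma$ and $\Lambda$, Algorithm 1 returns*
$$\mathcal O\big(G_p\,(k\log n+\log\tfrac1\delta)\big)$$
*points, which form an $\varepsilon$-coreset with probability at least $1-\delta$.*

The proof rests on the following lemma, which holds for any partition into cells and any $p\ge1$.

**Lemma 4.** *Let $0<\eta\le\gamma\le1$. Form $\mathcal C$ by drawing $m_A\ge1$ independent uniform points of weight $|A|/m_A$ from each cell $A$. Fix $Q$, write $\phi=\phi^p_{\mathcal X}(Q)$, and suppose that $|A|\omega_A/m_A\le\phi/\Lambda$ for each cell that is not flat. Then*
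$$\mathbb P\big[\,|\phi^p_{\mathcal C}(Q)-\phi|>(\gamma+\eta)\phi\,\big]\le2e^{-\eta^2\Lambda/14}.$$

*Proof.* The true and sampled costs of a cell both lie in $[\,|A|\mathrm{lo}_A,|A|\mathrm{hi}_A]$. The flat cells therefore contribute an error of at most $\gamma\phi$ in total.

Consider a cell that is not flat, and drop the subscript. We have $(\mathrm{hi}-\mathrm{lo})^2\le4\omega\,\mathrm{hi}$ and $\mathrm{hi}-\mathrm{lo}\ge\gamma\,\mathrm{hi}/2$. Every $f\in[\mathrm{lo},\mathrm{hi}]$ satisfies $f-\mathrm{lo}\le f(\mathrm{hi}-\mathrm{lo})/\mathrm{hi}$. Consequently,
$$f-\mathrm{lo}\le8\omega/\gamma,\qquad(f-\mathrm{lo})^2\le4\omega f.$$
To each point $y$ drawn from such a cell, attach the variable $\frac{|A|}{m_A}(\mathrm d(y,Q)^p-\mathrm{lo}_A)$. The error on these cells is the deviation of the sum of these variables from its mean. The variables are independent and lie in $[0,8\phi/(\gamma\Lambda)]$. Their second moments sum to at most
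$$\sum_{A\text{ not flat}}\frac{4|A|\omega_A}{m_A}\phi^p_A(Q)\le\frac{4\phi^2}{\Lambda}.$$
By Bernstein's inequality, the deviation exceeds $\eta\phi$ with probability at most $2\exp\big(-\eta^2\Lambda/(8+\frac{16\eta}{3\gamma})\big)$. $\square$

*Proof of Theorem 1.* Choose $\eta\le\gamma$ with $\gamma+\eta=\varepsilon$, and let $\Lambda=14\eta^{-2}(k\ln n+\ln\frac2\delta)$. There are at most $n^k$ queries, so Lemmas 3 and 4 give the coreset property. By Lemma 3, the size is at most
$$k(\log_2n+2)+6\Lambda\,\Psi(\min\{k^{1/p},R_\gamma\}).$$
The choice $\gamma=\eta=\varepsilon/2$ gives the first term in $G_p$. For the second, note that
$$\Psi(R_\gamma)\le R_\gamma^p\,(e^{p/R_\gamma}-1)^2\le\gamma^2R_\gamma^p/4.\tag{2}$$
Take $\gamma=\varepsilon(1-1/p)$ and $\eta=\varepsilon/p$. Since $\ln(1+\gamma)\ge2\gamma/(2+\gamma)$ and $(1-1/p)^{-p}\le4$, we get $R_\gamma^p\le4(2p/\varepsilon)^pe^{\varepsilon p/2}$. In both cases the term $k(\log_2n+2)$ is absorbed, because $G_p\ge4$. $\square$

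**Running time.** An optimal $B$ can be avoided. Start with $D^p$-sampling, which is $2^{\mathcal O(p)}\log(2k)$-competitive in expectation [1], and then add centers greedily. The gains of the $k$ optimal centers sum to at least $\phi^p_{\mathcal X}(B)-\mathrm{OPT}$, so each greedy step shrinks this difference by a factor $1-1/k$. Thus $\mathcal O(k(p+\log\log4k))$ centers suffice for cost $2\,\mathrm{OPT}$. Since $\Psi((\beta k)^{1/p})\le\beta\Psi(k^{1/p})$ for $\beta\ge1$, polynomial running time costs a factor $\mathcal O(p+\log\log4k)$ in size.

### 3.3 Lower bound for metric spaces

**Theorem 2.** *There are constants $c,C>0$ with the following property. For $p\ge2$, $\varepsilon\le1/200$ and $n\ge(2^pk/\varepsilon)^C$, there is a metric space of at most $n$ points in which every $\varepsilon$-coreset has size at least*

(i) $\ c\,k\log n\cdot\varepsilon^{-2}(\sqrt S-\sqrt k)^2$, *if* $k^{1/p}\le p/(100\varepsilon)$;

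(ii) $\ c\,k\log n\cdot p^{-2}\min\{k,\ (2p/\varepsilon)^pe^{-3\varepsilon p}\}$, *otherwise.*

In case (i), Theorems 1 and 2 agree up to an absolute constant. In case (ii) we have $\varepsilon^{-2}(\sqrt S-\sqrt k)^2=\mathcal O(k)$, so they agree up to $\mathcal O(p^4e^{4\varepsilon p})$. The table lists some special cases.

| Range | Optimal size divided by $k\log n$ |
|---|---|
| $p=2$ | $\Theta(\varepsilon^{-2})$ |
| $p\ge\ln^2k$ | $\Theta(3^pk^{1/3}\varepsilon^{-2})$ |
| $p\le k^{1/p}\le p/(100\varepsilon)$ | $\Theta(p^2k^{1-2/p}\varepsilon^{-2})$ |
| $k^{1/p}\ge2p/\varepsilon$ | $(2p/\varepsilon)^p$, up to $p^{\mathcal O(1)}e^{\mathcal O(\varepsilon p)}$ |

**The hard instance.** The parameters are integers $a,g,M$, a real $R\ge1$, and a family $\mathcal T$ of subsets of $\{1,\dots,M\}$. There are $a$ clusters, each with $g$ groups of $M$ *sites*. Let $N_0=agM$ and $\Delta=(R+2)^p-R^p$. Each cluster also has auxiliary points of two kinds.

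- The *inner* points are a hub, at distance $1$ from all sites of the cluster, and an anti-hub, at distance $3$ from them.
- There is an *outer* point for each group and each $T\in\mathcal T$. It is at distance $R$ from the sites of its group that are not in $T$, and at distance $R+2$ from the other sites of the cluster.

The data set contains $N_0$ copies of each auxiliary point and $D$ copies of each site. Within a cluster, two distinct points of the same kind (site, inner or outer) are at distance $2$, and an inner and an outer point are at distance $R+1$. Points in different clusters are at distance $R+2$.

This is a metric. Within a cluster, a triangle with two points of one kind has a side $2$ and two sides that are at least $1$ and differ by at most $2$. A triangle with all three kinds has sides in $\{1,3\}$, $\{R,R+2\}$ and $\{R+1\}$. Any other triangle has two longest sides equal to $R+2$.

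Let $D$ be $(R+2)^p$ times the number of auxiliary copies, rounded up. The auxiliary copies then cost at most $D$ in total under any query, and
$$|\mathcal X|=\mathcal O\big(N_0^3\,|\mathcal T|\,(R+2)^p\big).\tag{3}$$

Let $\mathcal C$ be an $\varepsilon$-coreset with fewer than $N_0$ points. For a site $x$, let $w_x$ be the weight of its copies in $\mathcal C$, divided by $D$. For a set $T$ of sites, put $h(T)=\sum_{x\in T}(1-w_x)$.

A *standard query* declares some clusters active. It opens one outer point for each group of an active cluster, and the hub of every other cluster. It always uses copies that are not in $\mathcal C$. Sites of inactive clusters are then at distance $1$. Active sites are at distance $R$, except for a set $T$ of *far* sites at distance $R+2$.

The contribution of the auxiliary points, to $\phi^p_{\mathcal X}$ and to $\phi^p_{\mathcal C}$, depends only on which clusters are active. Once these are fixed, $(\phi^p_{\mathcal X}-\phi^p_{\mathcal C})/D$ equals a constant plus $\Delta h(T)$. If there are $N\ge1$ active sites, then $\phi^p_{\mathcal X}/D\le N_0+NR^p+\Delta|T|$. So two standard queries with the same active clusters and far sets $T^+,T^-$ satisfy
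$$\Delta\big(h(T^+)-h(T^-)\big)\le\varepsilon\big(2N_0+2NR^p+\Delta|T^+|+\Delta|T^-|\big).\tag{4}$$

The family $\mathcal T$ for case (i) comes from the next lemma, which is proved in Appendix A.

**Lemma 5.** *Let $M$ be even, $f\in(0,\frac12]$, $\ell\ge3$ and $\mu=fM/2\ge5\ell$. There is a family $\mathcal T$ of $\mathcal O(M^2e^{10\ell})$ subsets of $\{1,\dots,M\}$, each of size at most $6\mu$, with the following property. For every $w\in\mathbb R^M$ with at most $M/2$ nonzero entries, some $T^+,T^-\in\mathcal T$ satisfy $h(T^+)-h(T^-)\ge2\sqrt{\mu\ell}$.*

*Proof of Theorem 2.* Let $a=\lceil k/2\rceil$ and $\ell=\lfloor(\ln n)/20\rfloor$. For $C$ large, $\ell\ge3$.

*Case (i).* Take $g=a$ and $R=k^{1/p}$, so that $S=k+\Delta$. Bernoulli's inequality gives
$$\theta:=\frac\Delta S=1-(1+2/R)^{-p}\ge\frac{2p}{R+2p}\ge100\varepsilon.$$
Let $f=\min\{\frac12,k/\Delta\}$, $\mu_0=\ell\theta^2/(1600\varepsilon^2)$ and $M=2\lceil\mu_0/f\rceil$. Then $\mu=fM/2$ satisfies $5\ell\le\mu_0\le\mu\le2\mu_0$, and $Mk=2\mu\max\{2k,\Delta\}$. Take $\mathcal T$ from Lemma 5. Since $S\le3^pk$, (3) gives $|\mathcal X|\le(2^pk\ell/\varepsilon)^{\mathcal O(1)}\sqrt n\le n$.

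Suppose that $|\mathcal C|<N_0/4$. Some cluster has fewer than $gM/4$ sites with $w_x\neq0$, so at least $g/2$ of its groups have at most $M/2$ such sites. Make only this cluster active, which takes $g+a-1\le k$ centers. In these groups, let the two queries use the sets from Lemma 5. In the other groups, let them agree. By (4),
$$\Delta g\sqrt{\mu\ell}\le\varepsilon g\,(4Mk+12\mu\Delta)\le20\,\varepsilon g\mu S.$$
This says $\mu\ge4\mu_0$, a contradiction. Since $Mk\ge\mu S$, we conclude that
$$|\mathcal C|\ge\frac{k^2M}{16}\ge\frac{k\mu_0S}{16}=\Omega\Big(\frac{k\ell}{\varepsilon^2}\cdot\frac{\Delta^2}S\Big).$$
It remains to note that $\Delta^2/S\ge(\sqrt S-\sqrt k)^2$.

*Case (ii).* Let $\eta=1/(10p)$ and $R=(1-2\varepsilon-3\eta)\,2p/\varepsilon$. Then $R^p\ge\frac12(2p/\varepsilon)^pe^{-3\varepsilon p}$ and $\eta R^p\ge1$. We will activate $t=\lceil a/(\eta R^p)\rceil\le a$ clusters, and we set
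$$g=\lfloor a/t\rfloor\ge\tfrac14\min\{a,\eta R^p\}.$$
A standard query then has $tg+a-t\le k$ centers. Let $M=\ell$, and let $\mathcal T$ consist of all subsets. Since $(R+2)^p\le300^pk$, (3) again gives $|\mathcal X|\le n$.

Suppose that $|\mathcal C|\le\eta N_0$. Compare the query of all hubs with the query of all anti-hubs, using copies outside $\mathcal C$. The auxiliary contributions cancel, so
$$(3^p-1)\Big(N_0-\sum_xw_x\Big)\le\varepsilon(3^p+3)N_0.$$
Hence $\sum_xw_x\ge(1-2\varepsilon)N_0$.

Let $T^+$ consist of the active sites with $w_x=0$, and $T^-$ of the other active sites. Then
$$h(T^+)-h(T^-)=N-2|T^-|+\sum_{x\text{ active}}w_x.$$
By averaging, some choice of $t$ active clusters makes this at least $(2-2\varepsilon-2\eta)N$. We also have $|T^+|+|T^-|=N$ and $N_0/N=a/t\le\eta R^p$. With $\tau=\Delta/R^p$, inequality (4) becomes
$$\tau(2-3\varepsilon-2\eta)\le2\varepsilon(1+\eta),\qquad\text{so}\qquad\tau<\frac{\varepsilon}{1-2\varepsilon-3\eta}.\tag{5}$$
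This contradicts $\tau=(1+2/R)^p-1\ge2p/R$. Therefore $|\mathcal C|>\eta ag\ell$, which is the claimed bound. $\square$

The same instance completes the proof of Lemma 1. Take $a=k$, $g=1$ and $R=k^{1/p}$, and let $\mathcal T$ consist of the singletons. Making a single site far shows that the sensitivities of its copies sum to at least $S/((2k-1)M+\Delta+1)$. There are $kM$ sites, so the total exceeds $S/2$ for large $M$.

### 3.4 Bounds for Euclidean spaces

In a metric space, a distant query can separate two subsets of a unit ball by the diameter $2$. In Euclidean space, two subsets with the same mean can be separated on average only by about the radius $1$. This halves the base, but the growth remains super-exponential.

**Theorem 3.** *Let $p\ge2$ and $\varepsilon\le1/200$. Every set of $n$ points in Euclidean space, of any dimension, has an $\varepsilon$-coreset of size*
$$k\,(p/\varepsilon)^p\,e^{\mathcal O(\varepsilon p)}\,(p\varepsilon^{-1}\log n)^{\mathcal O(1)}.$$
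*For $k\ge2$, there is a set of at most $k^2$ points for which every $\varepsilon$-coreset has size*
$$\Omega\big(p^{-2}\,k\min\{k,\ (p/\varepsilon)^pe^{-3\varepsilon p}\}\big).$$

The proof is in Appendix B. The theorem concerns the growth in $p$; for constant $p$, the bounds of [7, 8] are sharper in $\varepsilon$. We can now answer the question from the introduction.

**Corollary 1.** *Fix $\varepsilon=1/200$ and $\beta\in[0,1)$. Suppose that all metric instances, or all Euclidean instances, have $\varepsilon$-coresets of size $F(p)\,k^{1+\beta}(\log n)^{\mathcal O(1)}$. Then $F(p)\ge p^{(1-\beta)p}$ for all large $p$.*

*Proof.* Take $k=\lceil(3p)^p\rceil$. Theorems 2(ii) and 3 give instances with $\log n=\mathcal O(p\log p)$ that require $\Omega(k^2/p^2)$ points. Hence $F(p)\ge k^{1-\beta}p^{-\mathcal O(1)}$. $\square$

## 4 One-shot Coresets

A one-shot $\varepsilon$-coreset is an $\varepsilon$-coreset for every $p\in[1,P]$, where we write $P$ for $p_{max}$. The metric construction of [2] has size $\mathcal O\big(16^Pk\varepsilon^{-2}\log n\,(k\log n+\log\frac1{\delta\varepsilon})\big)$. We replace the factor $16^Pk\varepsilon^{-2}$ by $G_P$.

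### 4.1 Construction

The cells of Algorithm 1 depend on $p$. Algorithm 2 instead removes dense balls in rounds, in the manner of Mettu and Plaxton [12]. To *peel* a set $U\subseteq\mathcal X$ at radius $\rho$, repeat the following step while it is possible. Find a ball of radius $\rho$, centered in $\mathcal X$, that contains more than $|U|/(4k)$ of the points of $U$ not yet removed. Remove those points and call them a cell. Here $|U|$ is the size before peeling, so fewer than $4k$ cells are created.

---

**Algorithm 2** ONE-SHOT SAMPLING

**Require:** $\mathcal X$, $k$, $\Lambda$, $\Gamma$

1. Set $U\leftarrow\mathcal X$. Repeat steps 2–4 until $U$ is empty.
2. Let $\rho$ be the least distance in $\mathcal X$, possibly zero, at which peeling removes at least half of $U$.
3. From each resulting cell $A$, draw $m_A=\lceil\Lambda\Gamma(4|A|/|U|+1/k)\rceil$ independent uniform points, each with weight $|A|/m_A$.
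4. Delete these cells from $U$.
5. **return** the weighted set $\mathcal C$ of all drawn points.

---

**Theorem 4.** *Let $P\ge2$ and $\varepsilon,\delta\in(0,1)$. For suitable $\Lambda$ and $\Gamma$, Algorithm 2 returns*
$$\mathcal O\big(G_P\log n\,(k\log n+\log\tfrac P{\delta\varepsilon})\big)$$
*points, which form a metric one-shot $\varepsilon$-coreset with probability at least $1-\delta$. The running time is polynomial in $n$ and the number of draws.*

A one-shot coreset is in particular a coreset for the power $P$, so the lower bounds of Theorem 2 apply to it. We do not claim that the extra factor $\log n$ is optimal.

### 4.2 Analysis

We now write $\psi_p$, $\Psi_p$ and $R_{\gamma,p}$. For $1\le p<2$, define $\psi_p(u,\rho)=(2\rho)^p$. This function is again monotone and homogeneous. Since $z\mapsto z^{p/2}$ is subadditive for these $p$, a cell of diameter at most $2\rho$ at distance $L$ from $Q$ has $\omega_A\le\psi_p(L,\rho)$ for every $p\ge1$.

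**Lemma 6.** *Let $A$ be a cell peeled from $U$ by Algorithm 2. For every $p\ge1$ and every query $Q$ for which $A$ is not flat,*
$$\frac{|A|\,\omega_A}{\phi^p_{\mathcal X}(Q)}\le\Big(\frac{4|A|}{|U|}+\frac1k\Big)\Psi_p\big(\min\{k^{1/p},R_{\gamma,p}\}\big).$$

*Proof.* Since $A$ is not flat, the radius $\rho$ of its round is positive. Peeling at the next smaller distance leaves more than $|U|/2$ points. Any $k$ balls of that smaller radius cover at most $|U|/4$ of them. So at least $|U|/4$ points are at distance at least $\rho$ from $Q$.

Let $z\rho$ be the distance from $A$ to $Q$. Then
$$\phi^p_{\mathcal X}(Q)\ge\rho^p\max\{|U|/4,\ |A|z^p\},\qquad\omega_A\le\rho^p\Psi_p(z).$$
As in Lemma 3, $z<R_{\gamma,p}$. If $z\le k^{1/p}$, the first term of the maximum gives the claim. Otherwise $k^{1/p}<R_{\gamma,p}$, and we use the second term together with
$$\Psi_p(z)/z^p=\psi_p(1,1/z)\le\psi_p(1,k^{-1/p})=\Psi_p(k^{1/p})/k.\qquad\square$$

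*Proof of Theorem 4.* The quantity $(k^{1/p}+2)^p$ is the $\ell_{1/p}$ quasi-norm of $(k,1,1)$, so it increases with $p$. The right side of (2) also increases with $p$, and $\Psi_p\le4=\Psi_2$ for $p<2$. Hence
$$\Gamma=\min\{\Psi_P(k^{1/P}),\ \gamma^2R_{\gamma,P}^P/4\}$$
bounds the last factor in Lemma 6 for all $p\in[1,P]$.

Let $(\gamma,\eta)$ be $(\varepsilon/2,\varepsilon/4)$ or $(\varepsilon(1-1/P),\varepsilon/(2P))$, according to which term attains the minimum in $G_P$. Cover $[1,P]$ by a grid of spacing $\eta/(3n)$. Take $\Lambda$ to be a large constant times $\eta^{-2}(k\log n+\log\frac P{\delta\varepsilon})$. By Lemmas 4 and 6, with probability at least $1-\delta$, the relative error is at most $\gamma+\eta$ for all queries and all grid points.

To pass to all $p$, fix $Q$ and scale the metric so that $\max_x\mathrm d(x,Q)=1$. Then $\phi^p_{\mathcal X}(Q)\ge1$. Both $\mathcal X$ and $\mathcal C$ have total weight $n$, so both costs are $n$-Lipschitz in $p\ge1$. The relative error is therefore at most $\gamma+2\eta=\varepsilon$ on the whole interval.

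There are at most $\log_2n+1$ rounds, and each draws at most $8\Lambda\Gamma+4k$ points. As in Theorem 1, $\Gamma/\eta^2=\mathcal O(G_P)$. $\square$

## 5 Conclusion

We have determined how the size of a metric clustering coreset depends on the power. The price is $3^p$ for few centers and rises to about $(2p/\varepsilon)^p$ per center for many. A bound can be single-exponential in $p$ or linear in $k$, but not both, and the same holds in Euclidean spaces.

Three gaps remain. For large $k$, our metric bounds differ by a factor $p^{\mathcal O(1)}e^{\mathcal O(\varepsilon p)}$. Our Euclidean bounds determine the base only for large $k$. Finally, the Euclidean lower bound covers only coresets that are subsets of the data.

## References

[1] D. Arthur and S. Vassilvitskii. k-means++: The advantages of careful seeding. In *SODA*, 2007.

[2] O. Bachem, M. Lucic, and S. Lattanzi. One-shot coresets: The case of $k$-clustering. In *AISTATS*, 2018. arXiv:1711.09649.

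[3] K. Chen. On coresets for $k$-median and $k$-means clustering in metric and Euclidean spaces and their applications. *SIAM Journal on Computing*, 39(3), 2009.

[4] V. Cohen-Addad, K. G. Larsen, D. Saulpic, and C. Schwiegelshohn. Towards optimal lower bounds for $k$-median and $k$-means coresets. In *STOC*, 2022. arXiv:2202.12793.

[5] V. Cohen-Addad, D. Saulpic, and C. Schwiegelshohn. A new coreset framework for clustering. In *STOC*, 2021. arXiv:2104.06133.

[6] D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

[7] J. Hu, L. Huang, J. Li, and B. Xu. Tight coreset bounds for $(k,z)$-clustering in Euclidean and doubling metrics. arXiv:2610.34373, 2026.

[8] L. Huang, J. Li, and X. Wu. On optimal coreset construction for Euclidean $(k,z)$-clustering. In *STOC*, 2024. arXiv:2211.11923.

[9] L. Huang and N. K. Vishnoi. Coresets for clustering in Euclidean spaces: Importance sampling is nearly optimal. In *STOC*, 2020. arXiv:2004.06263.

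[10] P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 44(4), 2015.

[11] M. Langberg and L. J. Schulman. Universal $\varepsilon$-approximators for integrals. In *SODA*, 2010.

[12] R. R. Mettu and C. G. Plaxton. Optimal time bounds for approximate clustering. *Machine Learning*, 56, 2004.

[13] S. Narayanan and J. Nelson. Optimal terminal dimensionality reduction in Euclidean space. In *STOC*, 2019.

[14] K. Varadarajan and X. Xiao. On the sensitivity of shape fitting problems. In *FSTTCS*, 2012. arXiv:1209.4893.

## A Proof of Lemma 5

We use two known results.

- *Reverse Chernoff bound* [10]. Let $Y$ be binomial with success probability at most $\frac12$ and mean $\mu$. If $\xi\in(0,\frac12]$ and $\xi^2\mu\ge3$, then each of the events $Y\ge(1+\xi)\mu$ and $Y\le(1-\xi)\mu$ has probability at least $e^{-9\xi^2\mu}$.
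- *Nets for halfspaces* [6]. For every finitely supported distribution on $\mathbb R^M$, some $\mathcal O(\frac M\beta\log\frac M\beta)$ points of its support meet every halfspace of probability at least $\beta$.

*Proof.* Let $T$ contain each element independently with probability $f$. Fix $w$, and fix a set $Z$ of exactly $M/2$ coordinates on which $w$ vanishes. Then $h(T)=|T\cap Z|+h(T\setminus Z)$. The two terms are independent, and the first is binomial with mean $\mu$.

Let $\nu$ be a median of the second term, and apply the reverse Chernoff bound with $\xi=\sqrt{\ell/\mu}$. Each of the events
$$h(T)\ge\nu+\mu+\sqrt{\mu\ell},\qquad h(T)\le\nu+\mu-\sqrt{\mu\ell}$$
has probability at least $\frac12e^{-9\ell}$.

Since $\mathbb E\,2^{|T|}\le e^{2\mu}$, we have $\mathbb P[|T|>6\mu]\le e^{-2\mu}\le\frac14e^{-9\ell}$. Conditioned on $|T|\le6\mu$, both events therefore have probability at least $\beta=\frac14e^{-9\ell}$. Both are halfspaces in the indicator vector of $T$, and the conditional distribution does not depend on $w$. A net for this distribution is the required family. $\square$

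## B Proof of Theorem 3

**Lower bound.** Follow case (ii) of Theorem 2 with $M=1$ and
$$R=(1-2\varepsilon-3\eta)\,p/\varepsilon.$$
Define $a,t,g$ from this $R$ as before. Let $e_0,\dots,e_g$ be orthonormal. Cluster $i$ consists of the points $o_i+e_j$ for $1\le j\le g$, where the hubs $o_i$ are very far apart. There are no copies and no auxiliary data points.

An inactive cluster is served by its hub. In an active cluster, open $o_i+(R+1)e_j$ for each point $j$ that is to be near. If there is no such point, open $o_i+(R+1)e_0$. This takes at most $g$ centers. Near points are at distance $R$, and all other points of the cluster are at distance $R'=\sqrt{(R+1)^2+1}$.

So (4) holds with $\Delta=(R')^p-R^p$. The query of all hubs gives $\sum_xw_x\ge(1-\varepsilon)N_0$. If $|\mathcal C|\le\eta N_0$, we obtain (5) as before, which contradicts $\tau\ge(1+1/R)^p-1\ge p/R$. Hence $|\mathcal C|>\eta ag$.

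**Upper bound.** We first allow a dependence on the dimension $d$. Take the cells of Algorithm 1 for an optimal $B\subset\mathbb R^d$, so that $\sum_A|A|\rho_A^p\le3\,\mathrm{OPT}$. Cells with $\rho_A=0$ are single points and are kept. For a large constant $C_1$, put
$$\gamma=\frac{\varepsilon(1-1/p)^2}{1+C_1\varepsilon},\qquad R=\frac p\gamma,\qquad\eta=\frac\varepsilon{C_1p}.$$
From each other cell, draw
$$m_A=\big\lceil\Lambda R^p|A|\rho_A^p/\mathrm{OPT}+C_1p^2\log n\big\rceil$$
independent uniform points of weight $|A|/m_A$.

The distance between the sample mean and the mean of $A$ has expectation at most $\rho_A/\sqrt{m_A}$. Changing one draw changes it by at most $2\rho_A/m_A$. By McDiarmid's inequality, with probability at least $3/4$, this distance is at most $\rho_A/p$ in every cell. Assume that this holds.

Given $Q$, call a cell $A\subseteq\mathcal X_b$ *remote* if $\mathrm d(b,Q)\ge R\rho_A$, and *close* otherwise.

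*Remote cells.* Write $\rho=\rho_A$. Let $y$ be uniform on $A$ or on its sample, with mean $\bar y$. Let $q$ be the center nearest to $\bar y$, and $L=\|\bar y-q\|\ge(R-1)\rho$. Since $\mathbb E\|y-\bar y\|^2\le\mathbb E\|y-b\|^2\le\rho^2$, Jensen's inequality gives
$$\mathbb E\,\mathrm d(y,Q)^p\ge(L-\rho)^p.$$
Let $v=(\bar y-q)/L$. Then
$$\|y-q\|^2\le L^2\exp\big(4\rho^2/L^2+2\langle y-\bar y,v\rangle/L\big).$$
The inner product has mean zero and ranges in an interval of length $2\rho$. By Hoeffding's lemma,
$$\mathbb E\,\mathrm d(y,Q)^p\le L^p\exp\big((2p+p^2/2)\rho^2/L^2\big).$$
Thus $\ln\mathbb E\,\mathrm d(y,Q)^p-p\ln L$ lies in $[-\gamma-\mathcal O(\gamma^2),\mathcal O(\gamma^2)]$. The values of $p\ln L$ for the cell and for its sample differ by at most $1/(R-1)=\gamma/p+\mathcal O(\gamma^2)$. The relative error on a remote cell is therefore at most
$$\gamma(1+1/p)(1+\mathcal O(\gamma))\le\varepsilon(1-1/p).$$

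*Close cells.* On a close cell, $\mathrm d(x,Q)\le(R+1)\rho_A$. The centers that serve close cells thus lie within distance $(R+2)(3\,\mathrm{OPT})^{1/p}$ of $B$. Cover this region by a net $\mathcal N$ of precision $(\eta/p)(\mathrm{OPT}/n)^{1/p}$. A volume bound gives $\log|\mathcal N|=\mathcal O(d\log(np/\varepsilon))$.

Round the serving centers to a set $Q'\subseteq\mathcal N$, and on close cells define
$$f(x)=\min\{\mathrm d(x,Q'),(R+1)\rho_A\}^p.$$
Let $V$ and $\widehat V$ be the true and sampled sums of $f$ over the close cells. Each term of $\widehat V$ is at most $3\,\mathrm{OPT}/\Lambda$. For fixed $Q'$ and a fixed set of close cells, Bernstein's inequality gives
$$|\widehat V-V|\le\eta\max\{V,\mathrm{OPT}\}$$
except with probability $2e^{-\Omega(\eta^2\Lambda)}$.

Within a cluster, closeness is a threshold condition on $\rho_A$, so there are at most $(\log_2n+3)^k$ possible sets of close cells. For some $\Lambda=\mathcal O(\eta^{-2}kd\log(np/\varepsilon))$, the estimate holds for all of them and all $Q'$ with probability at least $3/4$.

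Both the data and the sample have total weight at most $n$ on the close cells. By Minkowski's inequality, replacing $f$ by $\mathrm d(\cdot,Q)^p$ changes $V^{1/p}$ and $\widehat V^{1/p}$ by at most $(\eta/p)\mathrm{OPT}^{1/p}$. It follows that $V$ and $\widehat V$ are $\mathcal O(\phi^p_{\mathcal X}(Q))$, and that the error on the close cells is $\mathcal O(\eta)\phi^p_{\mathcal X}(Q)\le(\varepsilon/p)\phi^p_{\mathcal X}(Q)$.

With probability at least $1/2$, the sample is therefore an $\varepsilon$-coreset. Its size is $\mathcal O(\Lambda R^p+p^2k\log^2n)$, where $R^p\le16(p/\varepsilon)^pe^{C_1\varepsilon p}$.

*Removing the dimension.* By [13], for $\xi\in(0,1)$ there is a map $\pi:\mathbb R^d\to\mathbb R^{d'}$ with $d'=\mathcal O(\xi^{-2}\log n)$ such that
$$\|x-y\|\le\|\pi(x)-\pi(y)\|\le(1+\xi)\|x-y\|\qquad\text{for all }x\in\mathcal X,\ y\in\mathbb R^d.$$
Take $\xi=\varepsilon/(10p^2)$. An $\varepsilon(1-1/p)$-coreset of $\pi(\mathcal X)$ then pulls back to an $\varepsilon$-coreset of $\mathcal X$. The smaller accuracy changes $(p/\varepsilon)^p$ by a factor of at most $4$, which completes the proof. $\square$
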